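# On the worst-case loss of the Shiryaev–Roberts–Pollak procedure for detecting a change in distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Polunchenko and Tartakovsky showed that Pollak's randomized version of the Shiryaev–Roberts procedure is not exactly minimax: in an exponential model, a deterministic head start shortens the worst-case detection delay by about one percent. We ask how large such a counterexample can be. Let Pollak's procedure have mean time to false alarm $\gamma$ and delay $d$. For every pair of distributions and every $\gamma$, we prove that $d$ is at most $1.2985$ times the minimax delay and exceeds it by less than $d^2/(2\gamma)$. In particular, third-order asymptotic optimality needs no regularity conditions. If $d>1$, every procedure with delay at most $d$ has mean time to false alarm less than $2\gamma$ and at most $\gamma+\log(\gamma/d)/\log\frac{d}{d-1}+10d$. The logarithmic term is sharp, including its constant. Deterministic head starts carry no such guarantee: in some models they can match the delay of Pollak's procedure only with a mean time to false alarm below $1+\log_2(\gamma+1)$.

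## 1. Introduction and preliminaries

In sequential changepoint detection, one watches a stream of data and tries to signal soon after its distribution changes. We consider independent observations $X_1,X_2,\dots$ whose density is $f_\infty$ up to an unknown time $\nu\ge0$ and $f_0$ afterwards. Write $\mathsf P_\nu$ and $\mathsf E_\nu$ for the corresponding probability and expectation, with $\nu=\infty$ standing for no change. Our only assumption is that the two distributions differ. Thus the likelihood ratio $\Lambda_n=f_0(X_n)/f_\infty(X_n)$ may have atoms, may vanish, and may be infinite after the change.

A detection procedure is a stopping time $T\ge1$. We allow randomization, so the filtration $(\mathscr F_n)$ also contains auxiliary variables independent of the data. The average run length (ARL) to false alarm is $\mathsf E_\infty T$. The worst-case delay of Pollak (1985) and its minimax value are

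$$
\mathcal J(T)=\sup_{\nu}\mathsf E_\nu(T-\nu\mid T>\nu),\qquad \mathcal J^*(\gamma)=\inf\{\mathcal J(T):\mathsf E_\infty T\ge\gamma\},\qquad \gamma>1,
$$

where the supremum is over those $\nu$ for which $\mathsf P_\infty(T>\nu)>0$.

The procedure of Shiryaev (1963) and Roberts (1966) is based on the statistic

$$
R_n=(1+R_{n-1})\Lambda_n,\qquad n\ge1, \tag{1}
$$

started from zero. We write $R_n^r$ when $R_0=r$. For $0\le r<A$, the SR-$r$ procedure of Moustakides, Polunchenko and Tartakovsky (2011) stops at the first $n\ge1$ with $R^r_n\ge A$.

In 1985, Pollak proposed a random start. Put $\lambda=1-1/\gamma$. The Shiryaev–Roberts–Pollak (SRP) procedure $S$ draws $R_0$ from a distribution function $Q$ and stops at the first $n\ge1$ with $R_n>B$. When $R_n=B$ it stops with a fixed probability, which is irrelevant if $\Lambda_1$ is continuous. These ingredients are chosen to make $Q$ quasi-stationary:

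$$
\mathsf P_\infty(R_1\le x,\ S>1)=\lambda Q(x),\qquad x\ge0. \tag{2}
$$

Lemma 1 below shows that this is always possible and that $\gamma$ determines $Q$. By (2) and the Markov property,

$$
\mathsf P_\infty(R_n\le x,\ S>n)=\lambda^nQ(x),\qquad \mathsf P_\nu(S>\nu+k)=\lambda^\nu\,\mathsf P_0(S>k). \tag{3}
$$

Hence $\mathsf E_\infty S=\gamma$, and all conditional delays equal

$$
d=\mathsf E_0S=\mathcal J(S).
$$

Pollak (1985) proved, under regularity conditions, that $d-\mathcal J^*(\gamma)\to0$ as $\gamma\to\infty$. This is called third-order asymptotic optimality. Tartakovsky, Pollak and Polunchenko (2012) proved it for both the SRP procedure and a suitable SR-$r$ procedure when $\log\Lambda_1$ is nonarithmetic with a finite second moment. Polunchenko (2017) proved it, with a rate, for the SRP procedure in the Brownian model. All these results are limit theorems for a fixed model.

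Exact optimality was disproved by Polunchenko and Tartakovsky (2010). In their exponential example with $\gamma=2$, the SRP delay is $1.33275$, while an SR-$r$ procedure attains $\mathcal J^*(2)\approx1.31622$. More recently, Tajer (2026) characterized $\mathcal J^*(\gamma)$ through an infinite-dimensional linear program, and gave a Bernoulli model in which no SR-$r$ procedure is optimal.

These works do not say how much the SRP procedure can lose if the model is chosen against it. The loss can be measured by comparing $d$ with $\mathcal J^*(\gamma)$. It can also be measured by comparing $\gamma$ with

$$
\Gamma=\sup\{\mathsf E_\infty T:\mathcal J(T)\le d\},
$$

the best ARL available at the same delay. The second comparison is the more sensitive one, because the delay may grow extremely slowly with the ARL.

In this paper we bound both losses uniformly over all models and all $\gamma$. We know of no earlier bound of this kind. Section 2 proves that

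$$
d\le1.2985\,\mathcal J^*(\gamma),\qquad d-\mathcal J^*(\gamma)<\frac{d^2}{2\gamma},
$$

and, if $d>1$, that

$$
\Gamma<2\gamma,\qquad \Gamma-\gamma\le\frac{\log(\gamma/d)}{\log\frac d{d-1}}+10d .
$$

Section 3 shows that the last bound is asymptotically attained for every limiting value of $d$. It also reverses the comparison of Polunchenko and Tartakovsky. The best SR-$r$ procedure can be $29.8\%$ slower than the SRP procedure at equal ARL, and its ARL at equal delay can be merely logarithmic in $\gamma$. The likelihood ratio is continuous in both examples.

## 2. The main theorems and identities for operating characteristics

Theorems 1 and 2 rest on three lemmas. The first constructs the SRP procedure, the second bounds the performance of an arbitrary competitor, and the third describes the post-change distribution of $S$.

Since the two distributions differ, $\mathsf E_\infty\sqrt{\Lambda_1}<1$. For a distribution function $G$ on $[0,\infty)$, let

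$$
KG(x)=\int\mathsf P_\infty\big((1+y)\Lambda_1\le x\big)\,dG(y),\qquad \Phi G=\min\{1,KG/\lambda\}.
$$

Condition (2) implies $\Phi Q=Q$. Conversely, if $\Phi Q=Q$, then (2) holds with $B=\min\{x:KQ(x)\ge\lambda\}$ and a suitable probability of stopping at $B$.

**Lemma 1.** *For every $\gamma>1$, the map $\Phi$ has exactly one fixed point $Q$. It is the weak limit of the iterates of $\Phi$ started from the unit mass at zero.*

*Proof.* The map $\Phi$ preserves the stochastic order, so the iterates $G_n$ increase stochastically. Since $\Phi G$ is stochastically smaller than $KG$,

$$
\int\sqrt y\,dG_{n+1}(y)\le\mathsf E_\infty\sqrt{\Lambda_1}\,\Big(1+\int\sqrt y\,dG_n(y)\Big).
$$

These integrals are therefore bounded, and $G_n$ converges weakly to a distribution $Q$. Then $KG_n\to KQ$ weakly, so $\Phi Q=Q$.

Let $Y$ and $Y'$ have fixed-point distributions $Q$ and $Q'$, with $Y\le B$. Suppose that $1+Y'\ge_{\rm st}t(1+Y)$ for some $t\in(0,1]$, as is true for $t=1/(1+B)$. Then $KQ'(x)\le KQ(x/t)$, so $Y'\ge_{\rm st}tY$. It follows that

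$$
1+Y'\ge_{\rm st}1+tY\ge\frac{1+tB}{1+B}\,(1+Y).
$$

Repeating this step drives $t$ to $1$ and gives $Y'\ge_{\rm st}Y$. By symmetry, $Q'=Q$. $\square$

The uniqueness argument is the standard one for concave operators [Krasnosel'skii (1964)]. A related scaling comparison of quasi-stationary distributions appears in Pollak and Tartakovsky (2010).

Let $L_{\nu,n}=\Lambda_{\nu+1}\cdots\Lambda_n$, with $L_{n,n}=1$. Solving (1) gives, $\mathsf P_\infty$-almost surely,

$$
1+R_n=R_0L_{0,n}+\sum_{\nu=0}^nL_{\nu,n}. \tag{4}
$$

For every nonnegative $\mathscr F_n$-measurable $Z$,

$$
\mathsf E_\infty[ZL_{\nu,n}]\le\mathsf E_\nu Z. \tag{5}
$$

Equality holds if $Z$ vanishes whenever one of $\Lambda_{\nu+1},\dots,\Lambda_n$ is infinite, and in particular if $Z$ vanishes off $\{S>n\}$.

**Lemma 2.** *There are a constant $c$ and a bounded, convex, nonincreasing function $V\ge0$ on $[0,\infty)$, vanishing on $[B,\infty)$, with the following properties.*

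(a) *If $\mathcal J(T)\le J<c$, then for every $r\ge0$,*

$$
(c-J)\,\mathsf E_\infty T\le V(r)+rJ. \tag{6}
$$

(b) *With $\mu=\int x\,dQ(x)$ and $M=1+\mu$,*

$$
(c-M)\gamma=\int V\,dQ,\qquad (c-d)\gamma=V(0)-\mathsf E_\infty V(R_S^0). \tag{7}
$$

*In particular, $c\ge M$.*

Part (a) is a Lagrangian form of the lower bound in Theorem 1 of Polunchenko and Tartakovsky (2010). We construct $V$ directly, by a device that corresponds to the restart representation of the Gittins index [Katehakis and Veinott (1987)].

*Proof.* Define

$$
Y_0^x=\min\{x,B\},\qquad Y^x_n=\min\{B,(1+Y^x_{n-1})\Lambda_n\}.
$$

The function $x\mapsto Y_n^x$ is nondecreasing and concave, and

$$
0\le Y_n^B-Y_n^x\le B\min\{1,L_{0,n}\}\le B\sqrt{L_{0,n}}.
$$

Hence

$$
V(x)=\sum_{n\ge0}\mathsf E_\infty(Y_n^B-Y_n^x)
$$

converges uniformly and has the stated shape. For $x\le B$, the Markov property and telescoping give

$$
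V(x)-\mathsf E_\infty V((1+x)\Lambda_1)=\lim_{n\to\infty}\mathsf E_\infty Y_n^B-x.
$$

In particular, the limit exists. Call it $c-1$. Then

$$
c-1-x\le V(x)-\mathsf E_\infty V((1+x)\Lambda_1),\qquad x\ge0,
$$

with equality on $[0,B]$. The inequality persists beyond $B$ because there the left side decreases and the right side does not.

Summing along the statistic (1), for a bounded stopping time $T$, gives

$$
\mathsf E_\infty\sum_{n=0}^{T-1}(c-1-R_n)\le\mathsf E_\infty V(R_0)-\mathsf E_\infty V(R_T). \tag{8}
$$

If $R_n\le B$ for $n<T$, this is an equality, and dominated convergence extends it to $T$ with finite mean.

For (a), apply (8) to $R^r_n$ and $T\wedge m$. By (4) and (5),

$$
c\,\mathsf E_\infty(T\wedge m)-V(r)\le r\,\mathsf E_0T+\sum_{\nu<m}\mathsf E_\nu(T-\nu)^+\le J\big(r+\mathsf E_\infty(T\wedge m)\big).
$$

Rearrange and let $m\to\infty$.

For (b), apply the equality in (8), with $T=S$, to the SRP statistic $R_n$ and then to $R_n^0\le R_n$. By (3)–(5),

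$$
\mathsf E_\infty\sum_{n<S}(1+R_n)=\gamma M,\qquad \mathsf E_\infty\sum_{n<S}(1+R^0_n)=\gamma d.
$$

This proves (7). $\square$

The next lemma shows that the post-change run length of $S$ is distributed as the minimum of two independent variables. One is geometric with mean $\gamma$, and the other has mean exactly $M$.

**Lemma 3.** *There is an integer-valued random variable $N\ge1$ such that*

$$
\mathsf P_0(S>n)=\lambda^n\,\mathsf P(N>n),\qquad \mathsf EN=M. \tag{9}
$$

*Moreover,*

$$
\mathsf E_0[R_0;\,S>n]\le\mu\,(1-1/d)^n,\qquad n\ge0, \tag{10}
$$

*and*

$$
d\le\gamma(1-\lambda^M),\qquad \mu d\le2\gamma(M-d). \tag{11}
$$

*The last inequality is strict if $d>1$.*

*Proof.* Put $u_n=\mathsf P_0(S>n)$ and $v_n=\mathsf E_0[R_0;S>n]$. With the randomization at $B$ held fixed, the indicator of $\{S>n\}$ is nonincreasing in $R_0$ and in each $\Lambda_i$. Chebyshev's association inequality therefore gives

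$$
v_n\le\mu u_n. \tag{12}
$$

Likewise, $g(x)=\mathsf P_1(S>n+1\mid\Lambda_1=x)$ is nonincreasing. Since $\mathsf E_\infty\Lambda_1\le1$,

$$
u_{n+1}=\mathsf E_\infty[\Lambda_1g(\Lambda_1)]\le\mathsf E_\infty g(\Lambda_1)=\lambda u_n .
$$

Thus $\lambda^{-n}u_n$ is nonincreasing and starts at $1$.

Integrating (4) over $\{S>n\}$ and using (3), we obtain

$$
\lambda^nM=v_n+\sum_{k=0}^n\lambda^{n-k}u_k. \tag{13}
$$

Let $t_n=\lambda^{-n}v_n=M-\sum_{k\le n}\lambda^{-k}u_k$. By (12), $t_n\le\mu(t_{n-1}-t_n)$ for $n\ge1$. As $t_0=\mu$, this gives $t_n\le\mu(\mu/M)^n$. Hence $\sum_k\lambda^{-k}u_k=M$, which proves (9).

Summing (13) over $n$ and using (12) gives $\gamma M\le\mu d+\gamma d$. This is equivalent to $\lambda\mu/M\le1-1/d$. Since $v_n\le\mu(\lambda\mu/M)^n$, (10) follows.

Finally, let $\sigma_k=\sum_{n=0}^{k-1}\lambda^n=\gamma(1-\lambda^k)$, so that $d=\mathsf E\sigma_N$. Jensen's inequality gives the first part of (11). For $0<n<k$ we have $\lambda^n+\lambda^{k-n}<1+\lambda^k$, and therefore

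$$
\sigma_k\le1+\frac{(k-1)(1+\lambda^k)}2=k-\frac{(k-1)\sigma_k}{2\gamma},
$$

strictly if $k\ge2$. Thus $\sigma_k\le2\gamma k/(2\gamma+k-1)$. The right side is concave in $k$, so $d\le2\gamma M/(2\gamma+\mu)$. This is the second part of (11). It is strict if $\mathsf P(N\ge2)>0$, that is, if $d>1$. $\square$

Define

$$
C_*=\max_{y>0}\,(1-e^{-y})(1+1/y)=1.2984\ldots
$$

The maximum is attained at the positive root $y_*\approx1.793$ of $e^y=1+y+y^2$.

**Theorem 1.** *For every model and every $\gamma>1$,*

$$
d\le C_*\,\mathcal J^*(\gamma)\qquad\text{and}\qquad\frac1{\mathcal J^*(\gamma)}-\frac1d<\frac1{2\gamma}.
$$

*In particular, $d-\mathcal J^*(\gamma)<d^2/(2\gamma)$. For every fixed model,*

$$
d-\mathcal J^*(\gamma)=O\big((\log\gamma)^2/\gamma\big),\qquad\gamma\to\infty .
$$

*Proof.* Let $\mathsf E_\infty T\ge\gamma$ and $J=\mathcal J(T)$. If $J<c$, integrate (6) with respect to $dQ(r)$ and use (7):

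$$
(c-J)\gamma\le(c-M)\gamma+\mu J.
$$

So $J\ge\gamma M/(\gamma+\mu)$. The same holds if $J\ge c$, because $c\ge M$. Therefore

$$
\frac1{\mathcal J^*(\gamma)}\le\frac1M+\frac{\mu}{\gamma M}=\frac1\gamma+\frac\lambda M. \tag{14}
$$

Put $y=-M\log\lambda$ and note that $y\le M/(\gamma\lambda)$. By (14) and the first part of (11),

$$
\frac d{\mathcal J^*(\gamma)}\le(1-e^{-y})\Big(1+\frac{\gamma\lambda}M\Big)\le(1-e^{-y})\Big(1+\frac1y\Big)\le C_*.
$$

The second part of (11) reads $1/d\ge1/M+\mu/(2\gamma M)$. Subtracting it from (14) leaves at most $\mu/(2\gamma M)<1/(2\gamma)$.

For the last claim it now suffices to recall why $\mathcal J^*(\gamma)=O(\log\gamma)$. Take an event with different pre- and post-change probabilities, and split the data into blocks of length $n$. Stop after the first block in which the frequency of the event is nearer to its post-change probability. By Hoeffding's inequality, the ARL is exponentially large in $n$, and the delay is at most $3n$ for large $n$. $\square$

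We turn to the loss in ARL. The case $d=1$, in which every change is detected at once and $S$ is trivially minimax, is excluded.

**Theorem 2.** *For every model and every $\gamma>1$ such that $d>1$, we have $\Gamma<2\gamma$ and*

$$
\frac\gamma\Gamma\ge\Big(1-\frac1\gamma\Big)^m-\Big(1-\frac1d\Big)^m,\qquad m=0,1,2,\dots \tag{15}
$$

*Consequently,*

$$
\Gamma-\gamma\le\frac{\log(\gamma/d)}{\log\frac d{d-1}}+10d\le d\log\frac\gamma d+10d. \tag{16}
$$

*Proof.* By Lemmas 2 and 3, $c\ge M>d>1$. In particular, $B\ge\mu>0$. Take $J=d$ in (6), integrate with respect to $Q$, and use (7) and (11):

$$
(c-d)\Gamma\le(c-M)\gamma+\mu d<(c-M)\gamma+2\gamma(M-d)\le2\gamma(c-d).
$$

Thus $\Gamma<2\gamma$.

Next, (6) with $r=0$ gives $(c-d)\Gamma\le V(0)$. Together with (7), this yields

$$
\frac\gamma\Gamma\ge1-\frac{\mathsf E_\infty V(R^0_S)}{V(0)}.
$$

By convexity, $V(x)\le V(0)(1-x/B)^+$. Also, $B-R_S^0\le R_S-R_S^0=R_0L_{0,S}$. Hence, by (5) and (10),

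$$
\begin{aligned}
\frac{\mathsf E_\infty V(R^0_S)}{V(0)}
&\le\mathsf E_\infty\min\{1,R_0L_{0,S}/B\}\\
&\le\mathsf P_\infty(S\le m)+B^{-1}\mathsf E_0[R_0;S>m]\\
&\le1-\lambda^m+(1-1/d)^m.
\end{aligned}
$$

This proves (15).

Let $\ell=\log(\gamma/d)$, which is nonnegative by (11), and let $h=\log\frac d{d-1}\ge1/d$. Take $m=\lceil\ell/h\rceil$. Then (15) gives $\gamma/\Gamma\ge1-(m+d)/\gamma$, that is,

$$
\Gamma-\gamma\le(m+d)\,\Gamma/\gamma .
$$

Since $\Gamma<2\gamma$, we first get $\Gamma-\gamma\le2(m+d)$. Substituting this back gives

$$
\Gamma-\gamma\le m+d+2(m+d)^2/\gamma.
$$

Now $m+d\le d(\ell+2)$, so the last term is at most $2d(\ell+2)^2e^{-\ell}\le8d$. As $m\le\ell/h+1$, (16) follows. $\square$

For instance, suppose that the SRP procedure has $\gamma=1000$ and $d=10$. Whatever the model, Theorem 1 gives $\mathcal J^*(1000)>9.95$, and (15) with $m=45$ gives $\Gamma<1056$.

## 3. Two examples

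Both examples come from one family of models. Fix $p\in(0,1)$ and $a>0$ with $s=ap<1$, and put $q=1-p$. For small $\eta>0$, let $f_\infty$ be the following mixture of three uniform densities, and let $f_0(x)=xf_\infty(x)$.

| Type of observation | Interval | Pre-change probability | Post-change probability as $\eta\to0$ |
|---|---|---|---|
| low | $(0,\eta)$ | $(1-\eta)q$ | $0$ |
| middle | $(a-\eta,a+\eta)$ | $(1-\eta)p$ | $s$ |
| high | $(H,H+1)$ | $\eta$ | $1-s$ |

Here $H$ is chosen so that $f_\infty$ has mean $1$, which forces $H\to\infty$ as $\eta\to0$. The two distributions are equivalent, and $\Lambda_n=X_n$ is continuous. We call this the $\mathcal M(p,a,\eta)$-model.

Put $x_0=0$ and $x_j=a+\dots+a^j$. From a bounded starting value, a low observation followed by $j$ middle ones brings the statistic (1) to $x_j+O(\eta)$.

The first example shows that the leading term in (16) cannot be improved.

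**Theorem 3.** *For every $D>1$ there is a sequence of models with continuous likelihood ratios, and of levels $\gamma\to\infty$, along which $d\to D$ and*

$$
\Gamma-\gamma\sim\frac{\log\gamma}{\log\frac D{D-1}}.
$$

*Proof.* By Theorem 2, only the lower bound is needed. Let $s=1-1/D$ and fix $p<s$, so that $a=s/p>1$. We first work at $\eta=0$, where the three types have probabilities $(q,p,0)$ before the change and $(0,s,1-s)$ after it.

*The SRP procedure.* Let $b$ be a large integer. Consider the rule that stops at a high observation or after $b$ consecutive middle ones. Before the change, the length of the current run of middle observations is an irreducible killed chain on $\{0,\dots,b-1\}$. Its quasi-stationary distribution $\pi$ and eigenvalue $\lambda=1-1/\gamma$ satisfy

$$
\pi_j=\frac q\lambda\Big(\frac p\lambda\Big)^j,\qquad\frac1\gamma=p\,\pi_{b-1}=q\Big(\frac p\lambda\Big)^b .
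$$

Started from $\pi$, this rule is the SRP procedure, with run length $j$ corresponding to $R_n=x_j$. From $1=\sum_j\pi_j\ge(1-p^b)/\lambda$ we get $qp^b\le1/\gamma\le p^b$. Therefore

$$
b=\frac{\log\gamma}{\log(1/p)}+O(1),\qquad\frac1{qp^b}=\gamma\lambda^{-b}\ge\gamma+b. \tag{17}
$$

If $i$ more middle observations are needed for an alarm when the change occurs, the mean delay is $(1-s^i)/(1-s)$. Thus

$$
d=\frac{1-qs^bg}{1-s},\qquad g=\sum_{j=0}^{b-1}a^{-j}\lambda^{-j-1}.
$$

Put $g_0=\sum_{j=0}^{b-1}a^{-j}$ and $C=2a^2/(a-1)^2$. For large $b$,

$$
g-g_0\le\frac a{a\lambda-1}-\frac a{a-1}\le\frac C\gamma. \tag{18}
$$

In particular, $d\to D$ as $b\to\infty$.

*A competitor.* Fix an integer $k$, independent of $b$, such that

$$
s^{-k}\ge2+k+\frac1{a-1}+C,
$$

and let $b>k$. Start a run of length zero at time $0$ and at each low observation. Independently of everything else, give the run starting at time $t$ a limit $b_t$, equal to $b-k$ with probability

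$$
w_t=\max\{a^{-t},1/\gamma\}
$$

and equal to $b$ otherwise. Let $T$ stop at a high observation or when a run reaches its limit.

Let $0\le j\le\nu$ and $j<l$. Given $T>\nu$, the probability that the current run started at $\nu-j$ and has limit $l$ is at least $qp^j\,\mathsf P(b_{\nu-j}=l)$. This is because survival up to the start of that run is at least as likely as survival up to $\nu$. Hence

$$
\mathsf E_\nu(T-\nu\mid T>\nu)\le\frac{1-qs^bG_\nu}{1-s},\qquad G_\nu=\sum_{j=0}^\nu a^{-j}\,\mathsf E\big[s^{\,b_{\nu-j}-b};\ j<b_{\nu-j}\big].
$$

We compare $G_\nu$ with $g_0$ term by term.

- The term $j=0$ exceeds $1$ by $w_\nu(s^{-k}-1)$.
- Each term with $0<j<b-k$ is at least $a^{-j}$.
- Each of the at most $k$ terms with $b-k\le j<b$ falls short of $a^{-j}$ by $a^{-j}w_{\nu-j}\le w_\nu$.
- The terms of $g_0$ with $j>\nu$ total at most $a^{-\nu}/(a-1)\le w_\nu/(a-1)$.

By the choice of $k$ and (18),

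$$
G_\nu\ge g_0+(C+1)w_\nu\ge g+1/\gamma\qquad\text{for all }\nu.
$$

Therefore $\mathcal J(T)<d$.

Under $\mathsf P_\infty$, exactly one run ends in an alarm. Summing over its starting time gives

$$
1\le p^{b-k}+qp^b\sum_{t\ge1}\mathsf P_\infty(T>t-1)(1+p^{-k}w_t)\le qp^b\Big[\Big(1+\frac{p^{-k}}\gamma\Big)\mathsf E_\infty T+C'\Big],
$$

where $C'=p^{-k}\big(1/q+1/(a-1)\big)$. By (17),

$$
\mathsf E_\infty T\ge\gamma+b-O(1)=\gamma+\frac{\log\gamma}{\log(1/p)}-O(1),\qquad b\to\infty. \tag{19}
$$

*Passage to $\eta>0$.* Fix $b$. Let $I_0=[0,\eta(2+x_b)]$ and

$$
I_{j+1}=\{(1+x)z:x\in I_j,\ |z-a|\le\eta\}.
$$

For small $\eta$, the intervals $I_0,\dots,I_b$ are disjoint and lie below $H$, and a low observation sends each of them into $I_0$.

Replace $\lambda$ by $(1-\eta)\lambda$ in the definition of $\Phi$. Then $\Phi$ preserves the class of distributions that give mass $\pi_j$ to $I_j$ for every $j<b$. Iterating from the stochastically smallest member of this class, as in Lemma 1, produces a fixed point in the class. By uniqueness, the SRP procedure at this level is again the run rule above, started from $\pi$.

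Both this rule and $T$ use only the types of the observations, and both stop at a high one. Passing to $\eta>0$ multiplies their pre-change survival probabilities at time $n$ by $(1-\eta)^n$. It leaves unchanged the law of the current run and its limit, given survival. After the change, the delay is at most the waiting time for a high observation.

So, as $\eta\to0$, both ARLs converge to their values at $\eta=0$, and the conditional delays do so uniformly in $\nu$. Thus $\mathcal J(T)<d$ and (19) remain true when $\eta$ is small enough in terms of $b$.

To finish, take $p\uparrow s$, choosing for each $p$ first $b$ large and then $\eta$ small. Since $\log(1/s)=\log\frac D{D-1}$, the theorem follows. $\square$

The second example shows that the random start is essential in Theorem 2. When $p$ is near $1$ and $a<1$, the statistic moves almost deterministically. An SR-$r$ procedure then behaves like a fixed deadline, whereas the SRP procedure keeps its geometric run length.

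**Theorem 4.** *Let $0<a<1$, $\gamma>1$ and $\varepsilon>0$, and let $m\ge1$ be an integer. There is an $\mathcal M(p,a,\eta)$-model in which the SRP procedure with ARL $\gamma$ has*

$$
d\le\frac1{1-a(1-1/\gamma)}+\varepsilon,
$$

*while every SR-$r$ procedure $T$ with $0\le r<A$ and $\mathsf E_\infty T\ge m$ has*

$$
\mathcal J(T)>\frac{1-a^m}{1-a}-\varepsilon.
$$

*Proof.* Denote the right side of the last inequality by $D$, and put $\omega=2m^2qp^{-2m}$. Choose $p$ so close to $1$ that

$$
\sum_{n=0}^{m-1}a^n(p^n-\omega)>D. \tag{20}
$$

In particular, $\sum_{n<m}s^n>D$. Let $a'=a+\eta<1$ and $x'=a'/(1-a')$.

Consider first the SRP procedure. Low and middle observations map $[0,x']$ into itself. If $\eta\le1/\gamma$, then $\Phi$ preserves the distributions on $[0,x']$, so $B\le x'$ by Lemma 1. For small $\eta$, a high observation therefore stops $S$. Hence

$$
\mathsf P_0(S>n)=\mathsf E_\infty[L_{0,n};S>n]\le(a'\lambda)^n,
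$$

which gives the bound on $d$.

Now suppose that, along a sequence $\eta\to0$, there are SR-$r$ procedures $T$ with parameters $r_\eta<A_\eta$ such that $\mathsf E_\infty T\ge m$ and $\mathcal J(T)\le D$. We derive a contradiction. All statements below are for sufficiently small $\eta$.

If $A_\eta>x'$, no alarm precedes the first high observation. Then $\mathsf E_0T\ge1/(1-s)-o(1)>D$, which is excluded. So $A_\eta\le x'$, and along a subsequence

$$
A_\eta\to A\le x_\infty=\frac a{1-a},\qquad r_\eta\to r\le A.
$$

Let $b=\sup\{j\ge0:x_j\le A\}$, possibly infinite. For fixed $\nu\ge1$ with $\nu+m-1\le b$, we have two facts.

1. A low first observation, followed by no high one, ensures $T>\nu$. So $\mathsf P_\infty(T>\nu)\ge q-o(1)$.
2. If $T>\nu$ and a low observation has occurred by time $\nu$, then $m-1$ further middle observations cause no alarm. Given such a history, the mean delay after a change at $\nu$ is at least $\sum_{n<m}s^n-o(1)$.

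Survival to time $\nu$ without a low observation has probability at most $p^\nu$. If $b=\infty$, the two facts give

$$
D\ge(1-p^\nu/q)\sum_{n<m}s^n\qquad\text{for every }\nu,
$$

which is false. Hence $A<x_\infty$.

Along initial middle observations, the statistic tends as $\eta\to0$ to $y_n=x_\infty-a^n(x_\infty-r)$, a strictly increasing sequence. If $y_m\le A$, then $y_{m-1}<A$, and $\mathsf E_0T\ge\sum_{n<m}s^n-o(1)>D$. So $y_m>A$. Thus $T\le m$ unless one of the first $m$ observations is low.

If $b\ge2m-1$, the second fact now applies to every history that survives to $\nu=m$, and again $\mathcal J(T)>D$. Therefore $x_{2m}>A$, so any $2m$ consecutive observations that are not low cause an alarm. The pre-change mean time to an alarm from any state is thus at most $2mp^{-2m}$. Since $\mathsf P_\infty(T>m)\le mq$, we obtain $\mathsf E_\infty(T-m)^+\le\omega$.

Because $\mathsf E_\infty T\ge m$,

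$$
\mathsf P_\infty(T<m)\le\mathsf E_\infty(m-T)^+\le\mathsf E_\infty(T-m)^+\le\omega.
$$

Restricting to paths of middle observations, we get for $n<m$

$$
\mathsf P_0(T>n)=\mathsf E_\infty[L_{0,n};T>n]\ge a^n(p^n-\omega)-o(1).
$$

By (20), $\mathsf E_0T>D$, a contradiction. $\square$

Two choices of parameters give the claims made in Section 1.

First, let $\gamma=m\to\infty$ and $a=e^{-y_*/m}$. The ratio of the two bounds in Theorem 4 tends to $(1-e^{-y_*})(1+1/y_*)=C_*$. So, at equal ARL, every SR-$r$ procedure can be slower than the SRP procedure by a factor arbitrarily close to $C_*$. By Theorem 1, the worst-case ratio to the minimax delay is therefore no larger for the SRP procedure than for the optimally tuned SR-$r$ procedure.

Second, let $a=1/2$ and $m=\lfloor\log_2(\gamma+1)\rfloor+1$. The two bounds become $2-2/(\gamma+1)+\varepsilon$ and $2-2^{1-m}-\varepsilon$, and the second is the larger for small $\varepsilon$. In this model, every SR-$r$ procedure with $\mathcal J(T)\le d$ has

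$$
\mathsf E_\infty T<1+\log_2(\gamma+1).
$$

*Remark.* For the SRP procedure, we have proved sharpness only for the leading term of (16). We do not know the best possible values of the constants $C_*$ and $1/2$ in Theorem 1, or of the factor $2$ in Theorem 2.

## References

Katehakis, M. N. and Veinott, A. F. (1987). The multi-armed bandit problem: Decomposition and computation. *Math. Oper. Res.* **12** 262–268.

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations.* Noordhoff, Groningen.

Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. *Statist. Sinica* **21** 571–596.

Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* **13** 206–227.

Pollak, M. and Tartakovsky, A. G. (2010). On the expectation of the first exit time of a nonnegative Markov process started at a quasistationary distribution. arXiv:1006.0965.

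Polunchenko, A. S. (2017). Asymptotic near-minimaxity of the randomized Shiryaev–Roberts–Pollak change-point detection procedure in continuous time. arXiv:1607.03294.

Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the Shiryaev–Roberts procedure for detecting a change in distribution. *Ann. Statist.* **38** 3445–3457.

Roberts, S. W. (1966). A comparison of some control chart procedures. *Technometrics* **8** 411–430.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8** 22–46.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality. arXiv:2608.29491.

Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures. *Theory Probab. Appl.* **56** 457–484.
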